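# A Linear Proof of Tightness and Consistency for the COCA Covariance Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider COCA, the semidefinite relaxation proposed by Soloveychik and Wiesel for estimating a structured shape matrix from elliptical samples. Its main guarantee is consistency under convex constraints, complemented by exact agreement with Tyler's estimator when there are no constraints. The original arguments rely on the theory of Tyler's nonlinear fixed point equation. We replace that equation by one linear matrix inequality, valid on the whole feasible set. Consistency then follows from the ordinary law of large numbers, because a traceless hermitian matrix with a small upper bound is itself small. The proof covers every norm and does not use convexity of the structure. The same inequality gives the unconstrained theorem and an error rate of order $n^{-1/2}$.

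## I. Introduction

Covariance estimation in signal processing often has to cope with heavy tails and short data records at the same time. Tyler's M-estimator [3] handles the first difficulty by using only the directions of the samples. Prior structure, such as a Toeplitz or banded pattern, handles the second. Combining the two is not immediate, since Tyler's objective is not convex. Soloveychik and Wiesel [1], [2] proposed the convexly constrained covariance matching estimator (COCA), a semidefinite relaxation of the moment equation. Sun, Babu and Palomar [5] later treated the constrained likelihood directly, by majorization and minimization.

The unconstrained estimator has a much larger theory. It has been studied through fixed point methods [3], [4], linear expansions [6], geodesic convexity [7]–[9], and concentration and operator scaling [10]–[12]. These results do not apply directly to a structured COCA solution, which need not solve Tyler's equation and is not constrained to be invertible. The only argument for its consistency that we know is the one in [1].

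Here we give short, self-contained proofs of both theorems of [1]. After whitening, we evaluate each semidefinite constraint in the direction of its own sample. This bounds the COCA residual from below by a *linear* function of the candidate matrix. For large samples that function is a constant multiple of the projection onto traceless matrices, so a small residual forces the whitened candidate to be nearly scalar. The consistency proof never inverts the candidate, extracts no subsequences, and uses no property of Tyler's estimator.

Section II states the model and the program. Section III reviews the existing arguments and the ideas we borrow. Section IV presents the linear bound and the two theorems. The Appendix contains the consistency proof, the error bound and, for completeness, the existence of Tyler's estimator.

For hermitian matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, and $A\succ0$ that $A$ is positive definite. The conjugate transpose is $A^H$ and the identity is $I$. Vectors carry the Euclidean norm. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|$ is an arbitrary fixed norm. The dimension $p$ is fixed, and limits are taken as $n\to\infty$.

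## II. Model and problem formulation

### A. Distribution

The samples $x_1,x_2,\ldots\in\mathbb C^p$ are independent copies of a generalized elliptical vector $x=r\Lambda v$. Here $v$ is uniform on the unit sphere of $\mathbb C^q$, the scalar $r>0$ may depend on $v$, and the shape matrix $\Theta_0=\Lambda\Lambda^H$ is positive definite. The choice $r=1/\|\Lambda v\|$ gives the complex angular elliptical model of [1].

We need only one consequence of this model:

$$
\frac{\Theta_0^{-1/2}x_i}{\|\Theta_0^{-1/2}x_i\|}\quad\text{are i.i.d. and uniform on the unit sphere of }\mathbb C^p. \tag{1}
$$

Indeed, $v$ is distributed as the direction of a standard complex Gaussian vector. The matrix $\Theta_0^{-1/2}\Lambda$ has orthonormal rows, so it maps that vector to a standard Gaussian in $\mathbb C^p$. By (1), the samples are almost surely in *general position*: any $p$ of them are linearly independent.

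### B. Structure

Shape is identifiable only up to scale, which is fixed in [1] through the trace. The prior structure is thus a known set $\mathcal S'$ with

$$
\Theta_0\in\mathcal S'\subseteq\{\Theta\succeq0:\ \operatorname{Tr}\Theta=p\}. \tag{2}
$$

In [1] this set is also closed and convex. We use neither property. Other normalizations are covered in Section IV-C.

### C. Problem

For a matrix $\Theta$ and weights $d=(d_1,\dots,d_n)$, define the residual

$$
R_n(\Theta,d)=\Theta-\frac1n\sum_{i=1}^n d_i\,x_ix_i^H .
$$

The COCA estimator is the matrix part of a solution of

$$
\begin{aligned}
&\min_{\Theta\in\mathcal S',\,d}\quad \|R_n(\Theta,d)\|\\
&\text{subject to}\quad d_i\,x_ix_i^H\preceq p\,\Theta,\quad d_i>0,\quad i=1,\dots,n.
\end{aligned} \tag{3}
$$

The task is to show that it converges to $\Theta_0$, and to identify it when no structure is imposed. The inequalities $d_i>0$ are strict, so we state consistency in a form that does not require the infimum to be attained. All proofs remain valid with $d_i\ge0$.

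## III. Existing arguments

### A. Fixed points

Tyler's estimator is a positive definite solution of

$$
\Theta=f_n(\Theta),\qquad f_n(\Theta)=\frac pn\sum_{i=1}^n\frac{x_ix_i^H}{x_i^H\Theta^{-1}x_i}. \tag{4}
$$

In the unconstrained case, [1] observes that a zero residual gives $\Theta\preceq f_n(\Theta)$. It then invokes [4, Corollary V.1] to obtain equality, followed by uniqueness of the fixed point up to scale.

For consistency, [1] extracts a subsequence of minimizers with limit $\bar\Theta$. Two $\epsilon$-comparisons are used to reach $\bar\Theta\preceq f_n(\bar\Theta)$, and the same fixed point results are applied. In the arXiv text, two steps need further justification. The limit is taken to be invertible, although $\mathcal S'$ may contain singular matrices. Also, $\epsilon$ is removed at a finite $n$, although the threshold on $n$ depends on $\epsilon$. Completing that route requires excluding singular limits, passing to the population map at a random matrix, and identifying the fixed points of that map. None of these steps arises below.

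### B. Linearization and convexity

The linear map we use is well known. It underlies the asymptotics of Tyler [3] and the expansion of Dümbgen [6]. At a solution of (4), its quadratic form is the geodesic Hessian of Tyler's objective. Positivity of this form through the Cauchy–Schwarz inequality is a standard route to uniqueness [7], [9], and we reuse that computation in Theorem 1. Quantitative versions of this positivity drive the finite sample bounds of [10]–[12]. Concavity of Tyler's map is also known, and is exploited for its regularized version in [13].

Our observation is that the COCA constraints turn the linearization into a global one-sided bound, with no remainder, and that one side is enough.

## IV. Analysis of the COCA estimator

### A. A linear bound

Fix a reference matrix $\Sigma\succ0$ in $\mathcal S'$, and write

$$
\widetilde M=\Sigma^{-1/2}M\Sigma^{-1/2},\qquad
u_i=\frac{\Sigma^{-1/2}x_i}{\|\Sigma^{-1/2}x_i\|},\qquad
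d_i^\Sigma=\frac{p}{x_i^H\Sigma^{-1}x_i}.
$$

Define a linear map on hermitian matrices by

$$
L_n(A)=A-\frac pn\sum_{i=1}^n(u_i^HAu_i)\,u_iu_i^H .
$$

**Proposition 1.** *Every feasible pair of (3) satisfies*

$$
L_n(\widetilde\Theta)\preceq\widetilde R_n(\Theta,d). \tag{5}
$$

*The pair $(\Sigma,d^\Sigma)$ is feasible, and $\widetilde R_n(\Sigma,d^\Sigma)=L_n(I)$.*

*Proof.* Put $w_i=d_i/d_i^\Sigma$. After whitening, the constraints and the residual become

$$
w_i\,u_iu_i^H\preceq\widetilde\Theta,\qquad
\widetilde R_n(\Theta,d)=\widetilde\Theta-\frac pn\sum_{i=1}^n w_i\,u_iu_i^H .
$$

Evaluating the $i$-th constraint at the unit vector $u_i$ gives $w_i\le u_i^H\widetilde\Theta u_i$, and (5) follows. The second claim is the case $\widetilde\Theta=I$, $w_i=1$. ∎

The mean of $L_n$ is given by a classical moment formula.

**Proposition 2.** *If $u$ is uniform on the unit sphere of $\mathbb C^p$ and $A$ is hermitian, then*

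$$
\mathbb E\big[(u^HAu)\,uu^H\big]=\frac{A+(\operatorname{Tr}A)I}{p(p+1)}.
$$

*Proof.* By unitary invariance, take $A$ diagonal. A standard complex Gaussian vector $g$ has independent symmetric entries with $\mathbb E|g_k|^2=1$ and $\mathbb E|g_k|^4=2$. Hence $\mathbb E[(g^HAg)gg^H]=A+(\operatorname{Tr}A)I$ and $\mathbb E\|g\|^4=p(p+1)$. Divide the first identity by the second, using that $g/\|g\|$ is uniform and independent of $\|g\|$. ∎

### B. Tightness and consistency

The two theorems correspond to two choices of $\Sigma$. The first choice is Tyler's estimator.

**Theorem 1** ([1, Theorem 1]). *Let $\mathcal S'$ consist of all positive semidefinite matrices of trace $p$. If $n\ge p+1$ and the samples are in general position, then (3) has a unique minimizer. Its matrix part is Tyler's estimator, normalized to trace $p$.*

*Proof.* Let $\Sigma\succ0$ be a solution of (4) with trace $p$; one is constructed in Appendix C. The pair $(\Sigma,d^\Sigma)$ has zero residual. Thus the optimal value is zero, and $\frac pn\sum_i u_iu_i^H=I$.

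Take any minimizer and put $A=\widetilde\Theta\succeq0$. The last identity gives $\operatorname{Tr}A^2=\frac pn\sum_i\|Au_i\|^2$, while (5) gives $L_n(A)\preceq0$. Therefore

$$
0\ \ge\ \operatorname{Tr}\big(AL_n(A)\big)=\frac pn\sum_{i=1}^n\Big(\|Au_i\|^2-(u_i^HAu_i)^2\Big).
$$

Each summand is nonnegative by the Cauchy–Schwarz inequality. So all of them vanish, and $Au_i=\lambda_iu_i$ for every $i$.

By general position, $u_1,\dots,u_p$ is a basis and $u_{p+1}=\sum_{i\le p}c_iu_i$ with every $c_i\ne0$. Applying $A$ shows that $\lambda_1=\dots=\lambda_p=\lambda_{p+1}$. Hence $\Theta$ is a multiple of $\Sigma$, and comparing traces gives $\Theta=\Sigma$. Finally, the weights satisfy $w_i\le1$, and their average is $1$ because $\operatorname{Tr}\widetilde R_n=0$. Thus $d=d^\Sigma$. ∎

Without the trace normalization, the same proof gives uniqueness up to a positive factor among nonzero solutions. The second choice, $\Sigma=\Theta_0$, yields the main result.

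**Theorem 2** ([1, Theorem 2]). *For any structure set satisfying (2) and any norm, the following hold with probability one.*

1. *The optimal value of (3) tends to zero.*
2. *Every sequence of feasible pairs $(\Theta_n,d^{(n)})$ whose objective values tend to zero satisfies $\Theta_n\to\Theta_0$.*

*In particular, COCA is strongly consistent, for every choice of minimizers or of approximate minimizers with vanishing optimality gap.*

*Proof.* See Appendix A. ∎

The relaxed constraints also become tight on average. For large $n$ we have $\Theta_n\succ0$, and the slacks $s_i=1-d_i^{(n)}x_i^H\Theta_n^{-1}x_i/p$ are nonnegative, with

$$
\frac1n\sum_{i=1}^n s_i=\frac1p\operatorname{Tr}\big(\Theta_n^{-1}R_n(\Theta_n,d^{(n)})\big)\to0 .
$$

Keeping the constants in the proof gives a rate, which [1] does not provide in the structured case.

**Corollary 1.** *Let $\Theta_n$ be the matrix part of a measurably chosen minimizer of (3), or of a feasible pair within $n^{-1/2}$ of the optimal value. Then for all $n\ge1$,*

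$$
\mathbb E\|\Theta_n-\Theta_0\|_2^2\le C/n,
$$

*where $C$ depends on $p$, $\Theta_0$ and the norm, but not on $\mathcal S'$.*

*Proof.* See Appendix B. ∎

### C. Choice of norm, scale and field

The norm enters only through its equivalence with $\|\cdot\|_2$. It may therefore depend on $n$ and on the data, as long as the equivalence constants are uniformly bounded.

The trace constraint can be replaced by separation from zero. Suppose that a set of positive semidefinite matrices contains a positive multiple of $\Theta_0$ and satisfies $\operatorname{Tr}\Theta\ge c>0$. The matrix inequalities and the residual are homogeneous in $(\Theta,d)$, so the optimal value over this set still tends to zero. Multiplying a feasible pair by $p/\operatorname{Tr}\Theta_n\le p/c$ keeps a vanishing residual vanishing. Theorem 2, applied to the set of all positive semidefinite matrices of trace $p$, then gives $p\,\Theta_n/\operatorname{Tr}\Theta_n\to\Theta_0$.

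For real samples $\mathbb E g_k^4=3$, and the right side of Proposition 2 becomes $(2A+(\operatorname{Tr}A)I)/(p(p+2))$. The factor $p/(p+1)$ in (6) below changes to $p/(p+2)$, and the arguments are otherwise the same.

## V. Conclusion

Both guarantees for COCA follow from the linear inequality (5). Whitening by Tyler's estimator reduces tightness to the equality case of the Cauchy–Schwarz inequality. Whitening by the true shape reduces consistency to the convergence of finitely many bounded sample moments. The resulting error bound holds uniformly over structure sets, so it does not measure the gain from any particular structure. Quantifying that gain, and the sharp dependence on $p$, would need a finer analysis.

## Appendix

### A. Proof of Theorem 2

Take $\Sigma=\Theta_0$. By (1), $L_n$ is an average of bounded i.i.d. linear maps on the finite-dimensional space of hermitian matrices. The strong law of large numbers and Proposition 2 give, with probability one,

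$$
L_n\to L,\qquad L(A)=\frac p{p+1}\Big(A-\frac{\operatorname{Tr}A}{p}\,I\Big). \tag{6}
$$

Fix such a realization. The feasible pair $(\Theta_0,d^{\Theta_0})$ has whitened residual $L_n(I)\to L(I)=0$. This proves the first claim.

For the second, the matrices $A_n=\widetilde\Theta_n$ are bounded by (2), and (5) gives

$$
L(A_n)\ \preceq\ \widetilde R_n(\Theta_n,d^{(n)})+(L-L_n)(A_n). \tag{7}
$$

The spectral norm $\epsilon_n$ of the right side tends to zero. The eigenvalues of $L(A_n)$ are at most $\epsilon_n$ and sum to zero, so

$$
\|L(A_n)\|_2\le p\,\epsilon_n . \tag{8}
$$

With $a_n=\operatorname{Tr}A_n/p$, this says that $A_n-a_nI\to0$, that is, $\Theta_n-a_n\Theta_0\to0$. Taking traces gives $a_n\to1$. Hence $\Theta_n\to\Theta_0$. ∎

### B. Proof of Corollary 1

Let $\delta_n$ be the operator norm of $L_n-L$ induced by $\|\cdot\|_2$. Inequalities (7) and (8) hold for every feasible pair and every $n$. Since $\|\Theta_n\|_2\le p$,

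$$
\epsilon_n\le\|\Theta_0^{-1}\|_2\big(\|R_n(\Theta_n,d^{(n)})\|_2+p\,\delta_n\big).
$$

By (8), $\|A_n-a_nI\|_2\le(p+1)\epsilon_n$. The identity $p(1-a_n)=\operatorname{Tr}\big(\Theta_0(A_n-a_nI)\big)$ gives the same bound for $|1-a_n|$. Writing $\kappa=\|\Theta_0\|_2\|\Theta_0^{-1}\|_2$, we obtain

$$
\|\Theta_n-\Theta_0\|_2\le2(p+1)\,\kappa\,\big(\|R_n(\Theta_n,d^{(n)})\|_2+p\,\delta_n\big). \tag{9}
$$

The residual of $(\Theta_0,d^{\Theta_0})$ has spectral norm at most $p\,\delta_n$. By near-optimality and equivalence of norms, the right side of (9) is at most a constant times $\delta_n+n^{-1/2}$. In a fixed basis, each entry of $L_n-L$ is an average of $n$ bounded, centered i.i.d. variables. Hence $\mathbb E\delta_n^2=O(1/n)$, and the claim follows. ∎

### C. Existence of Tyler's estimator

This known fact [3], [4] is used only in Theorem 1. The argument is Barthe's [14]; see also [15].

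Let $n>p$ and let the samples be in general position. On the hyperplane $\sum_i t_i=0$ in $\mathbb R^n$, put $M(t)=\sum_i e^{t_i}x_ix_i^H\succ0$. Let $s(t)$ be the sum of the $p$ largest coordinates of $t$. Keeping only the corresponding terms of $M(t)$ gives

$$
\det M(t)\ge c\,e^{s(t)},\qquad c=\min_{|J|=p}\big|\det[x_i]_{i\in J}\big|^2>0 .
$$

Since $p<n$, we have $s(t)>0$ at every nonzero point of the hyperplane. As $s$ is continuous and positively homogeneous, it tends to infinity with $\|t\|$. Hence $\log\det M(t)$ attains a minimum on the hyperplane.

At the minimum, the partial derivatives $e^{t_i}x_i^HM^{-1}x_i$ are all equal. Their sum is $\operatorname{Tr}(M^{-1}M)=p$, so $e^{t_i}=p/(n\,x_i^HM^{-1}x_i)$. Thus $M=f_n(M)$. Equation (4) is homogeneous, so $M$ may be rescaled to trace $p$. ∎
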